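# A short dual proof of the golden ratio bound for the generalized traveling salesman path problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized traveling salesman path problem, we are given a complete graph with nonnegative metric costs and seek a cheapest $s$-$t$ path containing prescribed vertices and prescribed edges. Sun, Gutin, Li, Shi and Zhang proved that, on feasible instances, an LP rounding algorithm has expected approximation ratio at most $\frac{1+\sqrt5}{2}$. We give a short proof of their theorem for the same algorithm and the same relaxation. We average optimal packings of odd cuts over the random spanning tree, derive two lower bounds on the LP value, and apply the Cauchy–Schwarz inequality. The proof needs no narrow cuts, no correction vectors and no choice of parameters. One further inequality gives the ratio $\frac85$, which Sebő obtained for the problem without prescribed edges.

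*Keywords:* TSP, Generalized traveling salesman path problem, LP rounding, Duality, Cut packing

## 1. Introduction

The metric traveling salesman problem (TSP) asks for a cheapest Hamiltonian cycle in a complete graph whose costs satisfy the triangle inequality. The algorithm of Christofides and Serdjukov [2, 13] takes a spanning tree, corrects the parities of its degrees, and shortcuts an Euler tour. Its approximation ratio is $\frac32$, and Wolsey [17] showed that this ratio also holds relative to the standard linear programming relaxation.

Parity correction is harder to bound in the traveling salesman path problem (TSPP), where the salesman starts at $s$ and ends at a different vertex $t$. Hoogeveen [7] obtained the ratio $\frac53$. An, Kleinberg and Shmoys [1] reached $\frac{1+\sqrt5}{2}$ by drawing the tree from a convex decomposition of an optimal LP solution $x^*$. Sebő [11] simplified their analysis and improved the ratio to $\frac85$, and Gao [5] gave a unified treatment of both bounds. With different and more involved algorithms, Zenklusen [18] obtained the ratio $\frac32$, and a recent preprint of Li [9] obtains $\frac32$ relative to the LP.

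Sun, Gutin, Li, Shi and Zhang [14] studied the generalized traveling salesman path problem (GTSPP). An instance consists of a complete graph $G=(V,E)$ with nonnegative metric costs $c$, distinct vertices $s,t$, and sets $V'\subseteq V$ and $E'\subseteq E$. The task is to find a cheapest simple $s$-$t$ path containing every vertex of $V'$ and every edge of $E'$. Their main result [14, Theorem 14] is that, on a feasible instance in the normal form of Section 2, the sampling algorithm returns a path $P$ with
$$\mathbb E[c(P)]\le \frac{1+\sqrt5}{2}\,c(x^*).$$
Their proof follows [1]. It uses the chain structure of the narrow cuts, that is, the cuts $C$ with $x^*(C)<2$, together with a lemma whose counterpart in [1] is proved by network flows.

The simplest earlier analyses known to us are those of Sebő and Gao, of which concise accounts appear in [16, Section 1] and, for Sebő's, in [15, Section 4]. They also apply to GTSPP, so they are the proper point of comparison. In Vygen's formulation [16], they bound the cost of parity correction for a tree $T$ with $s$-$t$ path $I_T$ by the cost of a vector
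$$\beta x^*+(1-2\beta)\chi_{T\setminus I_T}+\alpha\chi_{I_T}+\sum_{\substack{C\text{ narrow}\\ |T\cap C|\text{ even}}}\max\{0,\,2\beta-\alpha-\beta x^*(C)\}\,v^C .$$
One must choose the auxiliary vectors $v^C$, check that the whole vector lies in the join polyhedron, maximize a function of $x^*(C)$ to bound its cost, and select $\alpha$ and $\beta$.

In this paper we avoid these four steps by working in the dual. The expected cost $Z$ of parity correction is the total weight of an averaged cut packing $z$. We attach a probability $u(C)$ to each cut and show that
$$c(x^*)-Z\ \ge\ \sum_C z(C)\,u(C)\qquad\text{and}\qquad c(x^*)\ \ge\ \sum_C \frac{z(C)}{u(C)} .$$
The Cauchy–Schwarz inequality gives $Z^2\le (c(x^*)-Z)\,c(x^*)$, which is the golden ratio bound.

Several ingredients come from earlier work. The estimate of $u(C)$ by $x^*(C)-1$ goes back to [1]. Splitting a tree into its $s$-$t$ path and a parity correction, and charging cuts crossed only once to the path, are ideas of Sebő [11]. Gao [5] used the cheapest edge of a cut, and the term "lonely" is from [12]. Klein and Taziki [8] used duality to bound the expected cost of parity correction for half-integral TSP. To our knowledge, the pair of reciprocal bounds above and their combination are new.

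Section 2 contains the relaxation and the classical results we use. Section 3 states the algorithm and proves the theorem of Sun et al. Section 4 derives the ratio $\frac85$, and Section 5 concludes.

## 2. Preliminaries

We consider feasible instances and put them in the normal form used in [14]. By feasibility, the components of $E'$ are paths, and none has $s$ or $t$ as an inner vertex. If one of them joins $s$ to $t$, it is the only feasible solution and we are done. Otherwise we treat each component as follows.

- If it has $s$ (or $t$) as an end, delete all its vertices except the other end, which becomes the new $s$ (or $t$).
- If it does not, delete its inner vertices and prescribe the edge between its ends instead.

The feasible solutions before and after this change correspond bijectively. All their costs decrease by the same constant, which is nonnegative because $c$ is a nonnegative metric. Hence an approximation ratio for the new instance also holds for the old one. We may therefore assume that **$E'$ is a matching that covers neither $s$ nor $t$**.

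Vertices outside $V_1:=V'\cup V(E')\cup\{s,t\}$ can be skipped at no extra cost. Thus we seek a cheapest Hamiltonian $s$-$t$ path containing $E'$ in the complete graph $G_1=(V_1,E_1)$ induced by $V_1$.

For $S\subseteq V_1$, let $E_1[S]$ and $\delta(S)$ be the sets of edges with both ends and with exactly one end in $S$, respectively. A *cut* is a set $\delta(S)$ with $\emptyset\ne S\subsetneq V_1$. It is an *$s$-$t$ cut* if $|S\cap\{s,t\}|=1$. For an edge set $F$, we write $\chi_F$ for its incidence vector, $\mathrm{odd}(F)$ for its set of odd-degree vertices, and $x(F):=\sum_{e\in F}x_e$. We also put $c(x):=\sum_e c_ex_e$. The relaxation of [14] is

$$
\begin{aligned}
\min\quad & c(x)\\
\text{s.t.}\quad & x(C)\ge 1 && \text{for every $s$-$t$ cut } C,\\
& x(C)\ge 2 && \text{for every other cut } C,\\
& x(\delta(\{v\}))=1 && \text{for } v\in\{s,t\},\\
& x(\delta(\{v\}))=2 && \text{for } v\in V_1\setminus\{s,t\},\\
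& x_e=1 && \text{for } e\in E',\\
& x_e\ge 0 && \text{for } e\in E_1 .
\end{aligned}
\tag{1}
$$

Every Hamiltonian $s$-$t$ path containing $E'$ satisfies these constraints, so the value of (1) is at most the optimum of the instance. The LP is solvable in polynomial time by the ellipsoid method, with minimum cut computations for separation [6].

**Definition 1.** Let $Q\subseteq V_1$ have even size. A *$Q$-join* is a set $J\subseteq E_1$ with $\mathrm{odd}(J)=Q$. A *$Q$-cut* is a cut $\delta(S)$ with $|S\cap Q|$ odd.

Summing degrees over $S$ shows that every $Q$-join meets every $Q$-cut. We use two classical theorems, both of which are also used in [14]. The first is the description of the $Q$-join polyhedron, stated in its LP dual form.

**Theorem 2** (Edmonds and Johnson [4]; see [10, Chapter 29]). *Let $c\ge0$ and let $Q\subseteq V_1$ have even size. A minimum-cost $Q$-join $J$ can be found in polynomial time. Moreover, there are weights $z(C)\ge 0$ on the cuts, positive only on $Q$-cuts, such that*
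$$\sum_C z(C)=c(J)\qquad\text{and}\qquad \sum_{C\ni e}z(C)\le c_e\quad\text{for all } e\in E_1 .$$

**Theorem 3** (Edmonds [3]; see [6] for the algorithm). *Let $x\ge 0$ be a rational vector with $x(E_1)=|V_1|-1$ and $x(E_1[S])\le |S|-1$ for all nonempty $S\subseteq V_1$. Then $x$ is a convex combination of incidence vectors of spanning trees of $G_1$, and such a combination can be found in polynomial time.*

**Lemma 4.** *Every rational feasible solution $x$ of (1) satisfies the hypotheses of Theorem 3. In any convex decomposition of $x$ into spanning trees, every tree with a positive coefficient contains $E'$.*

*Proof.* The degree constraints give
$$2x(E_1[S])=2|S|-\big(|S\cap\{s,t\}|+x(\delta(S))\big).$$
The expression in parentheses is at least $2$ for every nonempty $S$, and equals $2$ for $S=V_1$. This proves the first claim. The second holds because $x_e=1$ for $e\in E'$. □

## 3. Algorithm and analysis

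### 3.1. Approximation algorithm for GTSPP

We analyze the algorithm of [14], which adapts that of [1]. The analysis holds for every choice of decomposition in Step 2.

**Algorithm 1**

*Input:* A feasible metric instance of GTSPP in the normal form of Section 2.

*Output:* A Hamiltonian $s$-$t$ path $P$ of $G_1$ containing $E'$.

1. Compute an optimal solution $x^*$ of (1).
2. Write $x^*=\sum_{i=1}^k\gamma_i\chi_{T_i}$ with spanning trees $T_i$, where $\gamma_i>0$ and $\sum_i\gamma_i=1$.
3. Choose $T=T_i$ with probability $\gamma_i$.
4. Let $Q_T:=\mathrm{odd}(T)\triangle\{s,t\}$, and compute a minimum-cost $Q_T$-join $J_T$.
5. Find an Eulerian $s$-$t$ trail in the multigraph $T+J_T$, shortcut it as in Lemma 5, and return the resulting path $P$.

**Lemma 5.** *Step 5 can be carried out so that $P$ is feasible and $c(P)\le c(T)+c(J_T)$.*

*Proof.* The multigraph $T+J_T$ is connected and spanning, and its odd-degree vertices are exactly $s$ and $t$. So it has an Eulerian trail $s=v_0,v_1,\dots,v_m=t$. By Lemma 4, this trail traverses every edge of $E'$.

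Mark positions $0$ and $m$. For each edge of $E'$, mark the two consecutive positions of one traversal of that edge. Since $E'$ is a matching avoiding $s$ and $t$, no vertex has been marked twice. Now mark one position of each remaining vertex.

The marked positions, read in order, form a Hamiltonian $s$-$t$ path $P$. The two ends of each edge of $E'$ remain consecutive, so $P$ contains $E'$. The triangle inequality gives the cost bound. □

### 3.2. Analysis of approximation ratio

Put
$$L:=c(x^*)=\mathbb E[c(T)]\qquad\text{and}\qquad Z:=\mathbb E[c(J_T)].$$
By Lemma 5 we have $\mathbb E[c(P)]\le L+Z$, so it remains to bound $Z$. Let $I_T$ denote the edge set of the $s$-$t$ path in $T$.

**Definition 6.** A cut $C$ is *lonely for $T$* if it is an $s$-$t$ cut and $|T\cap C|=1$. For every cut $C$, let
$$u(C):=\Pr[\,C\text{ is not lonely for }T\,].$$

The next lemma collects Sebő's observations [11] about a single tree.

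**Lemma 7.** *No cut that is lonely for $T$ is a $Q_T$-cut, and*
$$c(T)\ \ge\ c(J_T)+\sum_{C\text{ lonely for }T}\ \min_{e\in C}c_e .$$

*Proof.* Since $\mathrm{odd}(I_T)=\{s,t\}$, the set $T\setminus I_T$ is a $Q_T$-join. Hence $c(T)\ge c(J_T)+c(I_T)$.

Let $C$ be lonely, with $T\cap C=\{e\}$. The path $I_T$ meets every $s$-$t$ cut, so $e\in I_T$. Thus $C$ misses the $Q_T$-join $T\setminus I_T$ and is not a $Q_T$-cut. Also, $e$ determines $C$, because the two sides of $C$ are the components of $T-e$. Distinct lonely cuts therefore contain distinct edges of $I_T$, and the sum is at most $c(I_T)$. □

For each tree $T$ of the decomposition, fix weights $z_T$ as in Theorem 2 for $Q=Q_T$, and let $z(C):=\mathbb E[z_T(C)]$. Taking expectations gives
$$\sum_C z(C)=Z\qquad\text{and}\qquad \sum_{C\ni e}z(C)\le c_e\quad\text{for all } e\in E_1. \tag{2}$$
From now on, sums over cuts include only those with $z(C)>0$. Each such cut is a $Q_T$-cut with positive probability, so $u(C)>0$ by Lemma 7.

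**Lemma 8.** *The following two inequalities hold:*
$$L\ \ge\ \sum_C z(C)\,\big(1+u(C)\big), \tag{3}$$
$$L\ \ge\ \sum_C \frac{z(C)}{u(C)}. \tag{4}$$

*Proof.* The tree $T$ crosses an $s$-$t$ cut $C$ at least once, and at least twice if $C$ is not lonely. Hence $x^*(C)=\mathbb E[|T\cap C|]\ge 1+u(C)$. Every other cut has $x^*(C)\ge2=1+u(C)$ by (1). Using (2), we obtain
$$L=\sum_e c_ex_e^*\ \ge\ \sum_C z(C)\,x^*(C)\ \ge\ \sum_C z(C)\,\big(1+u(C)\big),$$
which is (3).

For (4), let $e\in C$. The random variable $z_T(C)$ never exceeds $c_e$, and by Lemma 7 it is zero whenever $C$ is lonely for $T$. Hence $z(C)\le u(C)\,c_e$. In other words, every edge of $C$ costs at least $z(C)/u(C)$. Since $C$ is lonely with probability $1-u(C)$, taking expectations in Lemma 7 gives
$$L\ \ge\ \sum_C z(C)+\sum_C\big(1-u(C)\big)\frac{z(C)}{u(C)}\ =\ \sum_C\frac{z(C)}{u(C)} .\qquad\square$$

We can now prove the main theorem of [14].

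**Theorem 9.** *For every feasible metric instance in normal form, Algorithm 1 returns a feasible path $P$ with*
$$\mathbb E[c(P)]\le\frac{1+\sqrt5}{2}\,c(x^*).$$

*Proof.* By (2), the Cauchy–Schwarz inequality and Lemma 8,
$$Z^2=\Big(\sum_C z(C)\Big)^2\le\Big(\sum_C z(C)\,u(C)\Big)\Big(\sum_C\frac{z(C)}{u(C)}\Big)\le (L-Z)\,L .$$
Thus $(Z+\frac12L)^2\le\frac54L^2$, and so $L+Z\le\frac{1+\sqrt5}{2}L$. Lemma 5 completes the proof. □

Algorithm 1 runs in polynomial time, since the weights $z_T$ appear only in the analysis. Running Steps 4 and 5 for all $k$ trees and keeping the cheapest path gives a deterministic algorithm with the same guarantee. By Section 2, the approximation ratio extends to all feasible metric instances.

## 4. A tighter analysis of approximation ratio

Inequality (3) compares the averaged packing with $x^*$. If we also compare each packing $z_T$ with its own tree, we recover Sebő's constant [11]. This section is not needed for Theorem 9.

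**Theorem 10.** *Under the assumptions of Theorem 9, $\mathbb E[c(P)]\le\frac85\,c(x^*)$.*

*Proof.* Let $\sigma(C)=2$ if $C$ is an $s$-$t$ cut, and $\sigma(C)=1$ otherwise. Every $Q_T$-cut $C$ meets the $Q_T$-join $T\setminus I_T$, and it also meets $I_T$ if it is an $s$-$t$ cut. So $|T\cap C|\ge\sigma(C)$ whenever $z_T(C)>0$, and
$$c(T)\ \ge\ \sum_C z_T(C)\,|T\cap C|\ \ge\ \sum_C z_T(C)\,\sigma(C).$$
Taking expectations gives $L\ge\sum_C z(C)\sigma(C)$. Adding (4) and four times (3), we get
$$6L\ \ge\ \sum_C z(C)\Big(4+4u(C)+\frac1{u(C)}+\sigma(C)\Big).$$
For an $s$-$t$ cut the factor in parentheses is at least $10$, because $4u+1/u\ge4$ for $u>0$. For any other cut we have $u(C)=1$, and the factor equals $10$. Hence $6L\ge10Z$, and $\mathbb E[c(P)]\le L+Z\le\frac85L$. □

## 5. Conclusion

For metric GTSPP, the golden ratio bound follows from two inequalities on an averaged cut packing, and a third inequality gives $\frac85$. The two inequalities also explain the constant. A cut that is rarely lonely has a large LP value, and contributes the factor $1+u$. A cut that is often lonely receives its weight from few trees, so its edges are expensive relative to its average weight, and it contributes the factor $1/u$. These two factors are equal exactly when both are $\frac{1+\sqrt5}{2}$.

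We chose the packing $z_T$ separately for each tree. It would be interesting to know whether a coordinated choice gives a better ratio by an equally short argument.
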